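# Polynomial decision rules under Gaussian dynamic probabilistic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
Polynomial decision rules of degree $m\ge1$ are compared with arbitrary measurable policies in a joint probabilistic constraint with $T$ scalar stages. The random process is Gaussian and the probability level $p\in(1/2,1)$ is fixed. The constraint set is closed and jointly convex in decisions and randomness, with no bound on the number of inequalities. The loss is the factor by which the noise must be reduced to make a polynomial rule feasible. Its worst case is shown to lie between $c\theta$ and $C\theta\sqrt{1+\log\theta}$, where $\theta=T^{1/(4\lfloor m/2\rfloor+4)}$ and the constants depend on $p$ only. In particular, the sharp exponent of $T$ is $1/8$ for quadratic rules and remains $1/8$ for cubic ones. For constraint sets symmetric about a nominal trajectory, the worst-case loss has the exact order $1+(\log T)/m$.

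**Keywords** Dynamic probabilistic constraints · Chance constraints · Polynomial decision rules · Gaussian distribution · Lower bounds

**Mathematics Subject Classification** 90C15 · 60G15 · 52A23

## 1 Introduction

### 1.1 Overview

The decisions in a dynamic probabilistic constraint are functions of earlier observations. For computations, they are usually restricted to a finite-dimensional class, such as affine or projected affine rules [10]. González Grandón, Henrion and Pérez-Aros [9] point out that such a class may miss the optimal policy. They also find a case in which it does not. In a Gaussian two-stage model with separated inequalities, expected linear costs, level $p\ge1/2$ and a lower bound on the policy, an affine second-stage rule is globally optimal [9, Theorem 4].

We ask how much of this survives in the multistage model of [9], when the distribution is still Gaussian and the constraints are convex. Classes of policies are compared by the amount of noise they tolerate. This equals a ratio of optimal values for a capacity objective (Sect. 1.3), which takes the place of the expected cost in [9]. No fixed degree turns out to be sufficient, even up to a constant factor. For fixed $p\in(1/2,1)$, the worst-case loss is as follows, up to a factor $O(\sqrt{\log T})$.

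| Degree | $1$ | $2$ or $3$ | $4$ or $5$ | $m$ |
|---|---|---|---|---|
| Loss | $T^{1/4}$ | $T^{1/8}$ | $T^{1/12}$ | $T^{1/(4\lfloor m/2\rfloor+4)}$ |

Thus the exponent improves only at even degrees. For symmetric constraints the loss is much smaller, of exact order $1+(\log T)/m$. All bounds are uniform in $m$ and $T$.

Primal and dual decision rules give bounds on the loss which are computed instance by instance. See [12] for linear rules, [1] for polynomial rules and [7] for chance constraints. Worst-case bounds are known in robust covering problems with $n$ uncertain parameters. There, affine rules lose $O(\sqrt n)$ in two stages, with a sharp exponent [2], and piecewise affine rules lose $O(\sqrt n)$ in several stages [14]. We know of no published result giving the worst-case exponent as a function of the degree under probabilistic constraints.

The closest work in terms of method comes from Banach space theory. Pisier bounded the projection onto linear Gaussian polynomials by the logarithm of the dimension of the target normed space [13, Chapter 2]. Bourgain showed that this order is attained [4]. Our upper bounds use Pisier's idea of combining smoothing operators to cancel unwanted degrees. The case $m=1$ of Sect. 4 is an adaptation of these two results.

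Section 2 provides the general tools. The main one converts a policy which succeeds with probability above $1/2$ into a nonanticipative policy whose constraint violation has bounded second moment. Section 3 treats general convex constraints, and Sect. 4 symmetric ones.

### 1.2 The general setting

Let $\xi\sim\mathcal N(\mu,\Sigma)$ be $T$-dimensional with regular $\Sigma$. For a *noise level* $\sigma>0$, put $\xi^\sigma:=\mu+\sigma(\xi-\mu)$. A *policy* $x$ consists of a number $x_1$ and Borel functions $x_t:\mathbb R^{t-1}\to\mathbb R$ for $t=2,\dots,T$. As in [9], we write
$$[x](z):=\big(x_1,x_2(z_1),\dots,x_T(z_1,\dots,z_{T-1})\big).$$
Given a closed convex set $K\subseteq\mathbb R^T\times\mathbb R^T$ and $p\in(1/2,1)$, we consider the constraint
$$\mathbb P\big(([x](\xi^\sigma),\xi^\sigma)\in K\big)\ge p. \tag{1}$$
For $\sigma=1$, this is the constraint of [9, (3), (4)] with convex constraint functions. The two halves of a vector in $\mathbb R^T\times\mathbb R^T$ are called its decision part and its noise part.

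Let $\sigma_\infty(K)$ be the supremum of the levels at which some policy satisfies (1), where $\sup\emptyset=0$. Define $\sigma_m(K)$ in the same way, admitting only policies whose components are polynomials of degree at most $m\ge1$. The worst-case loss is
$$\Gamma_m(T,p):=\inf\{\Gamma>0\mid \sigma_\infty(K)\le\Gamma\,\sigma_m(K)\ \text{for all }\mu,\Sigma,K\}.$$
We call $K$ *symmetric* if it is centrally symmetric about a point of the form $(x^\circ,\mu)$. Restricting the definition to such sets gives $\Gamma^{\rm s}_m(T,p)$.

The Cholesky factor of $\Sigma$ is lower triangular and invertible. Hence standardizing $\xi$ preserves policies, degrees, convexity and symmetry. In the proofs we therefore assume that $\xi^\sigma=\sigma g$, where $g$ always denotes a standard Gaussian vector. The set $K=\{(x,z)\mid |z_1|\le1\}$ shows that
$$\Gamma_m(T,p)\ge\Gamma_m^{\rm s}(T,p)\ge1. \tag{2}$$
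The letters $c,C,C_0,C_1,C_2$ stand for positive constants depending at most on $p$.

### 1.3 A motivating example

In the reservoir problem of [9, Sect. 1.3], releases $x_t$ and inflows $z_t$ are subject to
$$l_*\le l_0+\sum_{i\le t}(z_i-x_i)\le l^*\qquad(t=1,\dots,T).$$
This set is symmetric about $(x^\circ,\mu)$, where $x^\circ$ keeps the water at mid-height under mean inflow. One-sided requirements, such as minimum production, generally destroy the symmetry.

Multiplying the distance of both limits from mid-height by $\lambda$ has the same effect as dividing the noise level by $\lambda$. More generally, for $\mu=0$ and any $K$, the capacity problem
$$\inf\big\{\lambda>0\mid \mathbb P\big(([x](\xi),\xi)\in\lambda K\big)\ge p\text{ for some policy }x\big\}$$
has the value $1/\sigma_\infty(K)$. With rules of degree at most $m$, its value is $1/\sigma_m(K)$. So $\Gamma_m$ and $\Gamma_m^{\rm s}$ measure the additional capacity that polynomial rules can require. Our lower bounds come from other sets $K$ and make no claim about the single reservoir.

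## 2 Basic properties of the general model

### 2.1 Gaussian polynomials

Let $\gamma$ be the standard Gaussian measure and $\|\cdot\|_q$ the norm of $L^q(\gamma)$. Let $\Pi_j$ be the orthogonal projection onto the span of the Hermite polynomials $He_\alpha$ with $|\alpha|=j$. For $s\in[-1,1]$, the Ornstein–Uhlenbeck operator is
$$P_sf(y):=\mathbb Ef\big(sy+\sqrt{1-s^2}\,g\big),\qquad P_s=\sum_{j\ge0}s^j\Pi_j\ \text{ on }L^2(\gamma).$$
These operators act componentwise on vector-valued functions. They preserve the property of depending on the first $t-1$ variables only, so they map square integrable policies to policies.

Nelson's theorem [11, Chapter 5] states that $\|P_sf\|_q\le\|f\|_2$ whenever $q\ge2$ and $s^2(q-1)\le1$. By duality,
$$\|\Pi_jf\|_2\le q^{j/2}\|f\|_{q/(q-1)}\qquad(q\ge2). \tag{3}$$
We also use Bernstein's growth estimate [6, Chapter 4]. If a polynomial $f$ of degree at most $L$ satisfies $|f|\le1$ on $[-1,1]$, then
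$$|f(\zeta)|\le\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^L\le e^{L|\zeta|}\qquad(\zeta\in\mathbb C). \tag{4}$$
The next lemma is known up to the value of the constant (see [5]). We include a short proof.

**Lemma 1** *Let $F$ be a polynomial map of degree at most $L$ into a finite-dimensional space with a seminorm $N$. Then $\|N(F)\|_2\le e^{4L}\|N(F)\|_1$.*

*Proof* Put $F_s:=\sum_{j\le L}s^j\Pi_jF$ for real $s$. For $|s|\le1$, Jensen's inequality gives $N(F_s)\le P_sN(F)$, so $\|N(F_s)\|_2\le\|N(F)\|_2$. Compose $s\mapsto F_s$ with the linear functionals dominated by $\|N(\cdot)\|_2$ and apply (4). This yields $\|N(F_{\sqrt3})\|_2\le e^{2L}\|N(F)\|_2$. Since $F=P_{1/\sqrt3}F_{\sqrt3}$, Nelson's theorem gives $\|N(F)\|_4\le e^{2L}\|N(F)\|_2$. Now use Hölder's inequality in the form $\|f\|_2^3\le\|f\|_1\|f\|_4^2$. □

### 2.2 From probabilities to moments and back

Constraint (1) says nothing about a policy on its failure event, so the policy cannot be averaged as it stands. The following proposition removes this obstacle. It is a nonanticipative counterpart, for second moments, of Fernique's integrability theorem [8]. Its first step writes a stopped Brownian motion as an average of two Brownian motions, in the manner of an observation of Maurey (see [3, Proposition 3.1]).

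**Proposition 1** *Let $K$ be closed and convex, and let some policy $x$ satisfy (1) with $\sigma=1$ and $p>1/2$. Then there are a point $\bar v=(\bar x,0)\in K$, a policy $\hat x$ and a Borel function $\rho\ge1$ such that $Z(z):=([\hat x](z),z)$ is square integrable and*
$$\mathbb EZ(g)=0,\qquad \|\rho\|_2\le\frac9{2p-1},\qquad \bar v+\frac{Z(g)}{\rho(g)}\in K\ \text{ almost surely}.$$

*Proof* Put $\delta:=(2p-1)/6$. After intersecting $K$ with a large ball, we may assume that $K$ is compact and that $x$ succeeds with probability at least $1/2+2\delta$.

For a continuous path $\omega$ on $[0,T]$, put
$$\Delta\omega:=(\omega_t-\omega_{t-1})_{t=1}^T,\qquad f(\omega):=([x](\Delta\omega),\Delta\omega).$$
Let $\omega^s$ be the path stopped at time $s$. Let $\omega\oplus_s\omega'$ be the path which follows $\omega$ until time $s$ and has the increments of $\omega'$ afterwards. Let $B$ be a Brownian motion with augmented filtration $(\mathcal F_s)$, and realize $g$ as $\Delta B$.

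*Step 1: Stopping.* Let $\pi_s$ be the continuous version of the martingale $\mathbb P(f(B)\in K\mid\mathcal F_s)$, and put
$$\tau:=T\wedge\inf\{s\mid\pi_s\le1/2+\delta\}.$$
Then $\pi_\tau\ge1/2+\delta$, with equality on $\{\tau<T\}$. Since $\mathbb E\pi_\tau\ge1/2+2\delta$, we have $\mathbb P(\tau=T)\ge\delta$.

Given $\mathcal F_\tau$, the reflected path $\tilde B:=2B^\tau-B$ has the same law as $B$. Hence the event $E:=\{f(B)\in K,\ f(\tilde B)\in K\}$ satisfies $\mathbb P(E\mid\mathcal F_\tau)\ge2\delta$. Define
$$Y:=\frac{\mathbb E\big[\tfrac12(f(B)+f(\tilde B))\chi_E\mid\mathcal F_\tau\big]}{\mathbb P(E\mid\mathcal F_\tau)}.$$
By convexity, $Y\in K$ almost surely. Its noise part is $\Delta B^\tau$, so $\bar v:=\mathbb EY\in K$ has noise part zero.

The $t$-th decision component of $Y$ is $\mathcal F_{t-1}$-measurable. Indeed, on $\{\tau\ge t-1\}$ it equals $x_t(g_1,\dots,g_{t-1})$. Its restriction to $\{\tau<t-1\}$ is $\mathcal F_{t-1}$-measurable because $Y$ is $\mathcal F_\tau$-measurable.

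We now regard $\tau$ and $Y$ as bounded Borel functions of the path, chosen so that the $t$-th decision depends only on the path up to time $t-1$. Put
$$Y_s(\omega):=\mathbb EY(\omega\oplus_sB).$$
This is a jointly measurable version of $\mathbb E[Y\mid\mathcal F_s]$, and it depends only on $\omega$ up to time $s$. For each $s$, its mean is $\bar v$ and its noise part is almost surely $\Delta\omega^{s\wedge\tau(\omega)}$. If $s\ge t-1$, its $t$-th decision equals that of $Y(\omega)$.

*Step 2: Restarting.* Whenever the construction stops, we restart it with a simulated past. Let $B^{(1)},B^{(2)},\dots$ be Brownian motions independent of each other and of $B$. Put $\nu_0:=0$ and
$$W_j:=B^{(j)}\oplus_{\nu_{j-1}}B,\qquad\nu_j:=\max\{\nu_{j-1},\tau(W_j)\},\qquad J:=\min\{j\mid\nu_j=T\}.$$
By induction, $\nu_j$ is a stopping time for the filtration of $B$ enlarged at time zero by the entire paths $B^{(1)},\dots,B^{(j)}$. By the strong Markov property, $W_j$ is a Brownian motion independent of $\nu_{j-1}$. It is thus independent of the event $\{J\ge j\}=\{\nu_{j-1}<T\}$. It follows that $\mathbb P(J>j)\le(1-\delta)^j$ and $\mathbb EJ^2\le2/\delta^2$.

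Consider
$$S:=\sum_{j\le J}\big(Y(W_j)-\bar v\big),\qquad S':=\sum_{j\le J}\big(Y(W_j)-Y_{\nu_{j-1}}(W_j)\big).$$
The terms are uniformly bounded, so both sums are square integrable. The independence just noted gives $\mathbb ES=0$. Moreover, $Y_{\nu_{j-1}}(W_j)=Y_{\nu_{j-1}}(B^{(j)})$, and $B^{(j)}$ is independent of $(B,\nu_{j-1})$. Therefore $\mathbb E[S-S'\mid B]=0$, and we may define
$$Z(g):=\mathbb E[S\mid g]=\mathbb E[S'\mid g],\qquad\rho(g):=\mathbb E[J\mid g].$$
Then $\mathbb EZ(g)=0$ and $\|\rho\|_2\le\sqrt2/\delta\le9/(2p-1)$. The pair $(J,S)$ lies in the closed convex cone $\{(\lambda,\lambda v)\mid\lambda\ge0,\ v\in K-\bar v\}$. Hence so does $(\rho,Z)$, which proves that $\bar v+Z/\rho\in K$.

It remains to identify the form of $Z$, and for this we use $S'$. The noise part of its $j$-th term is $\Delta B^{\nu_j}-\Delta B^{\nu_{j-1}}$. These parts add up to $g$. The $t$-th decision in the $j$-th term vanishes unless $\nu_{j-1}<t-1$. Consequently, the $t$-th decision of $S'$ is determined by the auxiliary paths and by $B$ up to time $t-1$. These data determine $g_1,\dots,g_{t-1}$ and are independent of $(g_t,\dots,g_T)$. So the $t$-th decision of $Z$ depends on $g_1,\dots,g_{t-1}$ only. □

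The way back to (1) is elementary. For $\bar v\in K$, the *gauge of $K$ at $\bar v$* is the sublinear function
$$N(v):=\inf\{\lambda>0\mid\bar v+v/\lambda\in K\}\in[0,\infty].$$

**Lemma 2** *Let $N$ be the gauge of $K$ at a point $\bar v=(\bar x,0)\in K$. Suppose that a policy $x$ of degree at most $m$ and numbers $\lambda,\kappa>0$ satisfy $\mathbb EN([x](g),\lambda g)\le\kappa$. Then $\sigma_m(K)\ge(1-p)\lambda/\kappa$.*

*Proof* By Markov's inequality, $\bar v+\frac{1-p}\kappa([x](g),\lambda g)$ belongs to $K$ with probability at least $p$. Its noise part is $\sigma g$ with $\sigma=(1-p)\lambda/\kappa$. Its decision part is a policy of degree at most $m$ in $\sigma g$. □

The restriction to $p>1/2$ cannot be relaxed to $p\ge1/2$.

*Example 1* Let $T=2$, $p=1/2$ and $K=\{(x,z)\mid z_1>0,\ x_2z_1\ge1\}$, which is closed and convex. The rule $x_2(z_1)=1/z_1$ for $z_1>0$ satisfies (1) at every noise level. A polynomial rule fails for $z_1\le0$ and also on some interval $(0,\varepsilon)$. Hence $\sigma_\infty(K)=\infty$, while $\sigma_m(K)=0$ for all $m$.

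### 2.3 Repetition over time

A *block* is a closed convex set $K_0\subseteq\mathbb R^D\times\mathbb R^n$. A map $X:\mathbb R^n\to\mathbb R^D$ *fails at level $\sigma$* on the event $\{(X(g),\sigma g)\notin K_0\}$. The order of the stages allows us to amplify small failure probabilities.

**Lemma 3** *Let $K_0$ be a block, $M\in\mathbb N$ and $\sigma',\sigma''>0$. Suppose that*

1. *some Borel map fails at level $\sigma'$ with probability at most $(1-p)/M$;*
2. *at each level $\sigma>\sigma''$, every polynomial map of degree at most $m$ fails with probability at least $1/M$.*

*Then $\Gamma_m(T,p)\ge\sigma'/\sigma''$ for all $T\ge M(n+D)$. If $K_0=-K_0$, the same holds for $\Gamma_m^{\rm s}(T,p)$.*

*Proof* Form $M$ consecutive groups of $n+D$ stages. Let $K$ require that, in each group, the last $D$ decisions and the first $n$ noise components form a point of $K_0$. All other coordinates are free. Using the map from 1. in every group gives $\sigma_\infty(K)\ge\sigma'$.

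Now take a policy of degree at most $m$ and a level $\sigma>\sigma''$. Fix a group, and condition on all earlier groups and on the free noise components of this group. Its $D$ constrained decisions are then polynomials of degree at most $m$ in its $n$ constrained noise components. By 2., the group fails with conditional probability at least $1/M$. The overall success probability is thus at most $(1-1/M)^M<p$, and $\sigma_m(K)\le\sigma''$. □

To verify condition 1., we use that $\mathbb Ee^{|g|^2/4}=2^{n/2}$ in $\mathbb R^n$. By Markov's inequality, there is $C_1\ge1$ such that
$$\mathbb P(|g|^2>C_1n)\le\frac{1-p}{2M}\qquad\text{whenever }M\le5e^{16n}. \tag{5}$$

## 3 The loss under general convex constraints

Throughout this section,
$$r:=\lfloor m/2\rfloor+1,\qquad\theta:=T^{1/(4r)}.$$
Thus $2r$ is the smallest even integer exceeding $m$.

### 3.1 A lower bound

In the following construction, the decisions have to imitate the monomials of degree $2r$ in the observed noise.

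**Proposition 2** *For all $m,T\ge1$, one has $\Gamma_m(T,p)\ge c\theta$.*

*Proof* Put $k:=2r$, let $n\ge k$, and consider the block
$$K_0:=\operatorname{conv}\big\{\big((z^\alpha)_{|\alpha|=k},\,z\big)\ \big|\ z\in\mathbb R^n,\ |z|\le1\big\},\qquad D=\binom{n+k-1}k.$$
Let $M:=\lceil4e^{16k}\rceil$ and $\sigma':=(C_1n)^{-1/2}$. By (5), the map $X_\alpha(g)=(\sigma'g)^\alpha$ satisfies condition 1. of Lemma 3.

Next we derive a family of valid inequalities for $K_0$. The zeros of $He_k$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. They therefore have the form $\pm s_1,\dots,\pm s_r$ with $s_i^2\le4k$. Taking the terms of degree $k$ in $z$ in the generating function $\exp(\langle y,z\rangle-|z|^2/2)$ gives
$$\sum_{|\alpha|=k}\frac{k!}{\alpha!}He_\alpha(y)z^\alpha=\prod_{i=1}^r\big(\langle y,z\rangle^2-s_i^2|z|^2\big). \tag{6}$$
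Let $|z|\le1$, put $b:=\langle y,z\rangle/(2\sqrt k)$, and let $h$ be (6) divided by $(4k)^r$. Then $h=\prod_i(b^2-e_i)$ with all $e_i\in[0,1]$. Hence $h\ge-1$ for $|b|\le1$, and $h\ge0$ for $|b|\ge1$. For $b\ge2$ we even have $h\ge b^2-1\ge b$. In all cases, $b\le2+h$. Passing to convex combinations, we obtain
$$\frac{\langle y,z\rangle}{2\sqrt k}-2-(4k)^{-r}\sum_{|\alpha|=k}\frac{k!}{\alpha!}He_\alpha(y)X_\alpha\le0\qquad\forall(X,z)\in K_0,\ \forall y\in\mathbb R^n. \tag{7}$$

Let $X(\cdot)$ have degree at most $m$. Let $f(g)$ be the left-hand side of (7) at $X=X(g)$, $z=\sigma g$ and $y=g$. Then $f$ is a polynomial of degree at most $2k$, and $X$ fails wherever $f>0$. Since $k>m$, each $He_\alpha$ in (7) is orthogonal to $X_\alpha$. Thus
$$\mathbb Ef(g)=\frac{\sigma n}{2\sqrt k}-2>0\qquad\text{for }\sigma>\sigma'':=4\sqrt k/n.$$
For such $\sigma$ we have $\mathbb Ef_+\ge\|f\|_1/2$. The Cauchy–Schwarz inequality and Lemma 1 give
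$$\mathbb P(f>0)\ge\frac{(\mathbb Ef_+)^2}{\|f\|_2^2}\ge\frac{e^{-16k}}4\ge\frac1M.$$
This is condition 2. By Lemma 3, $\Gamma_m(T,p)\ge c\sqrt{n/k}$ whenever $T\ge M(n+D)$.

Finally, $n\le D\le(2en/k)^k$, so $M(n+D)\le(C_0n/k)^k$ with an absolute constant $C_0$. Recall that $T=\theta^{2k}$. If $\theta^2\ge C_0$, then $n:=\lfloor k\theta^2/C_0\rfloor$ is admissible and satisfies $n/k\ge\theta^2/(2C_0)$, which proves the assertion. If $\theta^2<C_0$, the assertion follows from (2). □

### 3.2 An upper bound

We shall smooth the function $Z$ from Proposition 1 and discard its Hermite components of degree above $m$. The cost of discarding a component will be a trace of a nonnegative kernel of low rank. Such traces are bounded as follows.

**Lemma 4** *Let $u(y,z)=\sum_{i=1}^da_i(y)b_i(z)$ be nonnegative almost everywhere, where $a_i,b_i\in L^2(\gamma)$. Suppose that $\int u(y,z)\,d\gamma(z)\le1$ for almost all $y$, and that $w(z):=\int u(y,z)\,d\gamma(y)$ satisfies $\|w\|_2\le1$. Then*
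$$\Big|\sum_{i=1}^d\int a_i\,\Pi_jb_i\,d\gamma\Big|\le q^{j/2}d^{1/2+2/q}\qquad(j\ge0,\ q\ge6).$$

*Proof* The left-hand side does not depend on the representation of $u$. We may therefore take the $a_i$ orthonormal, possibly with fewer terms. Then $b_i(z)=\int u(y,z)a_i(y)\,d\gamma(y)$, so
$$b_i(z)^2\le w(z)\int u(y,z)a_i(y)^2\,d\gamma(y).$$
With the convention $0/0=0$, this gives $\int b_i^2/w\,d\gamma\le1$ and hence $\iint u^2/w\le d$. By Hölder's inequality,
$$\iint u^{4/3}\le\Big(\iint\frac{u^2}w\Big)^{2/3}\Big(\int w^2\Big)^{1/3}\le d^{2/3}.$$
Write $u_y:=u(y,\cdot)$. Since $\|u_y\|_1\le1$, interpolation gives $\|u_y\|_{q/(q-1)}\le\|u_y\|_{4/3}^{4/q}$. By (3) and Jensen's inequality, which applies because $6/q\le1$,
$$\sum_i\|\Pi_jb_i\|_2^2=\int\|\Pi_ju_y\|_2^2\,d\gamma(y)\le q^j\int\Big(\int u_y^{4/3}\,d\gamma\Big)^{6/q}d\gamma(y)\le q^jd^{4/q}.$$
The Cauchy–Schwarz inequality completes the proof. □

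Let $\bar v,Z,\rho$ be as in Proposition 1, and let $N$ be the gauge of $K$ at $\bar v$. Then $N(Z)\le\rho$. Let $H$ be the smallest linear subspace containing $Z(g)$ almost surely.

The gauge is finite on $H$. Otherwise $0$ would not be interior to $(K-\bar v)\cap H$ relative to $H$, and some nonzero linear functional on $H$ would be nonpositive on this set. Having mean zero on $Z$, it would vanish on $Z$ almost surely, contrary to the choice of $H$.

Let $H_0$ consist of the vectors in $H$ with noise part zero. These are constant changes of the decisions. Define
$$\Psi(F):=\inf_{b\in H_0}\mathbb EN(F(g)+b)\qquad(F\in L^1(\gamma;H)).$$
This functional is sublinear and bounded by a multiple of the $L^1$ norm, so it is continuous.

**Lemma 5** *Put $A:=3\|\rho\|_2$ and $d:=2T+1$. Then*
$$\Psi(\pm\Pi_jZ)\le Aq^{j/2}d^{1/2+2/q}\qquad(j\ge1,\ q\ge6).$$

*Proof* Fix $j$ and a sign. By the Hahn–Banach theorem, some linear functional $\ell\le\Psi$ agrees with $\Psi$ at $\pm\Pi_jZ$. It is continuous, so $\ell(F)=\int\langle a,F\rangle\,d\gamma$ for some $a\in L^\infty(\gamma;H)$.

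Test $\ell\le\mathbb EN(\cdot)$ on functions $v\chi_E$, with $v$ in a countable dense subset of $H$. This shows that, for almost all $y$, we have $\langle a(y),v\rangle\le N(v)$ for all $v\in H$. Consequently,
$$u(y,z):=A^{-1}\big(\rho(z)-\langle a(y),Z(z)\rangle\big)\ge0.$$
This kernel is a sum of $d$ products, and $\int u(y,z)\,d\gamma(z)=\mathbb E\rho/A\le1$.

Since $\Psi$ vanishes on constants in $H_0$, the vector $\int a\,d\gamma$ is orthogonal to $H_0$. As a functional on $H$, it therefore depends on the noise part only. So there is $v_0\in\mathbb R^T$ with
$$w(z):=\int u(y,z)\,d\gamma(y)=A^{-1}\big(\rho(z)-\langle v_0,z\rangle\big).$$
From $w\ge0$ we get $|v_0|^2/2=\mathbb E\langle v_0,g\rangle_+^2\le\|\rho\|_2^2$. Hence $\|w\|_2\le(1+\sqrt2)/3\le1$, and Lemma 4 applies. As $\Pi_j\rho$ has mean zero, the quantity bounded there equals $A^{-1}|\ell(\Pi_jZ)|=A^{-1}\Psi(\pm\Pi_jZ)$. □

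**Theorem 1** *Let $p\in(1/2,1)$. There are constants $c,C>0$, depending only on $p$, such that the worst-case loss over Gaussian processes and closed convex sets satisfies, for all $m,T\ge1$,*
$$c\,\theta\le\Gamma_m(T,p)\le C\,\theta\sqrt{1+\log\theta},\qquad\theta=T^{1/(4\lfloor m/2\rfloor+4)}.$$

*Proof* The lower bound is Proposition 2. For the upper bound, suppose that some policy satisfies (1) at level $\sigma$. After rescaling the noise part of $K$, we may assume that $\sigma=1$. We have to show that $\sigma_m(K)\ge c/(\theta\sqrt{1+\log\theta})$.

With the notation of Lemma 5, put
$$q:=6+\frac{\log d}r,\qquad s:=\frac1{2e\sqrt q\,d^{1/(4r)}},\qquad\beta:=\begin{cases}0&m\text{ odd},\\2^{-m-1}&m\text{ even}.\end{cases}$$
Consider the operator
$$Q:=P_s+\beta P_{-2s}=\sum_{j\ge0}\lambda_j\Pi_j,\qquad\lambda_j=s^j+\beta(-2s)^j.$$
If $m$ is even, then $\lambda_{m+1}=0$. This cancellation is the reason why an even degree achieves the exponent of the next odd one. In either case $\beta\le1/8$, and
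$$\lambda_1\ge\tfrac34s,\qquad\lambda_j=0\ \ (m<j<2r),\qquad|\lambda_j|\le(2s)^j\ \ (j\ge1).$$
The weights in $Q$ are nonnegative, so Jensen's inequality gives $\Psi(QZ)\le(1+\beta)\mathbb E\rho\le A$. Define
$$F:=\sum_{j\le m}\lambda_j\Pi_jZ=QZ-\sum_{j\ge2r}\lambda_j\Pi_jZ.$$
The decision part of $F$ is a policy of degree at most $m$, and its noise part is $\lambda_1g$. By Lemma 5 and the inequality $d^{2/q}\le e^{2r}$,
$$\Psi(F)\le A+Ae^{2r}\sqrt d\sum_{j\ge2r}\big(e\,d^{1/(4r)}\big)^{-j}\le A+\frac A{1-e^{-1}}<3A.$$
Hence $\mathbb EN(F+b)\le3A$ for some $b\in H_0$. Lemma 2 and Proposition 1 yield
$$\sigma_m(K)\ge\frac{(1-p)s}{4A}\ge\frac{(1-p)(2p-1)}{108}\,s.$$
Since $d\le3T$, we have $d^{1/(4r)}\le3^{1/4}\theta$ and $q\le8+4\log\theta$. The assertion follows. □

**Corollary 1** *For fixed $p\in(1/2,1)$ and $m\ge1$,*
$$\lim_{T\to\infty}\frac{\log\Gamma_m(T,p)}{\log T}=\frac1{4\lfloor m/2\rfloor+4}.$$

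Whether the factor $\sqrt{1+\log\theta}$ in Theorem 1 can be dropped for all degrees is not decided here.

## 4 The loss under symmetric constraints

### 4.1 An upper bound

The gauge of a symmetric set at its centre is a seminorm. The operators $P_s$ can then be combined with weights of both signs, which allows many degrees to be cancelled at once.

**Proposition 3** *For all $m,T\ge1$, one has $\Gamma_m^{\rm s}(T,p)\le C(1+(\log T)/m)$.*

*Proof* Put $L:=m+\lceil\log_2(2T)\rceil$ and $V:=4eL/m$. Suppose that the polynomial
$$f(s)=a_1s+\sum_{m<j\le L}a_js^j$$
satisfies $|f|\le1$ on $[-1,1]$. By (4) and Cauchy's estimate on the circle of radius $j/L$, we have $|a_j|\le(eL/j)^j$. Evaluating $f$ at $s_0:=m/(2eL)$ gives $|a_1|s_0\le1+\sum_{j>m}2^{-j}\le2$. Thus $|a_1|\le V$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, of total variation at most $V$, such that
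$$\int s\,d\nu=1,\qquad\int s^j\,d\nu=0\quad(m<j\le L).$$
The operator $Q:=\int P_{s/2}\,d\nu(s)=\sum_j\lambda_j\Pi_j$ then has $\lambda_1=1/2$ and $\lambda_j=0$ for $m<j\le L$. Moreover, $|\lambda_j|\le2^{-j}V$ for all $j$.

Let $K$ be symmetric about $v^\circ=(x^\circ,0)$. As before, assume that (1) is feasible at level $1$, and take $\bar v,Z,\rho$ from Proposition 1. The gauge $N$ of $K$ at $v^\circ$ is a seminorm on the span of $K-v^\circ$. Since $Z/\rho$ is a difference of two points of $K$, we have $N(Z)\le2\rho$.

John's theorem, applied modulo the kernel of $N$, provides a Euclidean seminorm between $N$ and $\sqrt{2T}\,N$. The Hermite components of $Z$ are orthogonal for this seminorm. Hence
$$F:=\sum_{j\le m}\lambda_j\Pi_jZ=QZ-\sum_{j>L}\lambda_j\Pi_jZ$$
satisfies
$$\mathbb EN(F)\le\big(V+\sqrt{2T}\,2^{-L}V\big)\|N(Z)\|_2\le4V\|\rho\|_2.$$
Lemma 2, applied at $v^\circ$, gives $\sigma_m(K)\ge c/V$. □

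### 4.2 A matching example

The example is modelled on Bourgain's construction [4], which uses complex Riesz products to obtain a bounded function with sparse spectrum and a large linear part. Here all degrees from $2$ to $m$ must vanish as well. We arrange this by means of the Taylor series of the arcsine. The sampling step is Maurey's empirical method.

**Proposition 4** *For all $m,T\ge1$, one has $\Gamma_m^{\rm s}(T,p)\ge c(1+(\log T)/m)$.*

*Proof* *Step 1: A bounded kernel.* Write $\arcsin s=\sum_lb_ls^l$, where $b_l\ge0$ and $\sum_lb_l=\pi/2$. Put
$$\phi(s):=\sum_{l\le m}b_l\sin^ls=\sum_{\omega=-m}^m\eta_\omega e^{\mathrm i\omega s}.$$
Then $\phi(s)=s+O(s^{m+1})$ at zero. If $R_l$ is a sum of $l$ independent random signs, expanding $\sin^l$ gives $|\eta_\omega|\le\sum_{l\le m}b_l\,\mathbb P(R_l=\omega)$. For $l\le m$ and an independent standard normal variable $G$,
$$\mathbb Ee^{R_l^2/(4m)}=\mathbb Ee^{R_lG/\sqrt{2m}}\le\mathbb Ee^{G^2/4}=\sqrt2.$$
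Therefore $\sum_\omega|\eta_\omega|e^{\omega^2/(4m)}\le3$. In particular, $|\phi^{(j)}(0)|\le3m^j$ for all $j$.

Let $n\ge m$. For $S\subseteq\{1,\dots,n\}$, write $z^S:=\prod_{j\in S}z_j$. For $y\in\{-1,1\}^n$ and $z\in\mathbb R^n$, we have
$$\sum_\omega\eta_\omega\prod_{j=1}^n(1+\mathrm i\omega y_jz_j)=\langle y,z\rangle+U(y,z),\qquad U(y,z):=\sum_{|S|>m}\phi^{(|S|)}(0)\,y^Sz^S.$$
Each product has modulus at most $e^{\omega^2|z|^2/2}$. Hence
$$\max_y|\langle y,z\rangle+U(y,z)|\le3\qquad\text{if }|z|^2\le1/(2m). \tag{8}$$

*Step 2: Reducing the number of decisions.* Put
$$M:=\lceil4e^{8m}\rceil,\qquad\sigma':=(2C_1mn)^{-1/2},\qquad D:=\Big\lceil n\Big(\frac{24Me^{\sqrt{mn}}}{1-p}\Big)^2\Big\rceil.$$
Write $U(y,\sigma'g)=\sum_{|S|>m}u_Sy^Sg^S$. Then
$$\Lambda:=\sum_S|u_S|\le3(1+m\sigma')^n\le3e^{\sqrt{mn}}.$$
Draw $S_1,\dots,S_D$ independently with probabilities $|u_S|/\Lambda$, and put
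$$X_i(g):=\frac\Lambda D\operatorname{sgn}(u_{S_i})\,g^{S_i}.$$
(If $\Lambda=0$, take $X=0$ and omit all sums over $i$ below.) For fixed $y$ and $g$, the sum $\sum_iX_i(g)y^{S_i}$ has mean $U(y,\sigma'g)$.

We apply symmetrization and the subgaussian bound for the maximum of $2^{n+1}$ sums with random signs. Taking expectations over both the sample and $g$, we obtain
$$\mathbb E\max_y\Big|\sum_iX_i(g)y^{S_i}-U(y,\sigma'g)\Big|\le2\sqrt{2\log2^{n+1}}\ \mathbb E|X(g)|\le4\Lambda\sqrt{\frac nD}\le\frac{1-p}{2M}. \tag{9}$$
Here we used that $\mathbb E|X(g)|^2=\Lambda^2/D$. Fix a sample for which the expectation of the maximum, taken over $g$ alone, is at most $(1-p)/(2M)$. Define a seminorm and a symmetric block by
$$N(X,z):=\max_{y\in\{-1,1\}^n}\Big|\langle y,z\rangle+\sum_iX_iy^{S_i}\Big|,\qquad K_0:=\{N\le4\}.$$
By (5), the bound (8) holds at $z=\sigma'g$ except with probability $(1-p)/(2M)$. By Markov's inequality, the maximum in (9) is at most $1$ except with the same probability. This proves condition 1. of Lemma 3.

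*Step 3: Polynomial maps.* Now let $X$ be any polynomial map of degree at most $m$, and choose $y_j=\operatorname{sgn}g_j$ in the definition of $N$. Every monomial of $X_i$ omits some variable of $S_i$, because $|S_i|>m$. Hence $\mathbb E[X_i(g)y^{S_i}]=0$, and
$$\mathbb EN(X(g),\sigma g)\ge\sigma n\sqrt{2/\pi}>8\qquad\text{for }\sigma>\sigma'':=11/n.$$
The Paley–Zygmund inequality and Lemma 1 give
$$\mathbb P\big(N(X(g),\sigma g)>4\big)\ge e^{-8m}/4\ge1/M,$$
which is condition 2.

By Lemma 3, $\Gamma_m^{\rm s}(T,p)\ge c\sqrt{n/m}$ whenever $T\ge M(n+D)$. Since $m\le\sqrt{mn}$ and $\log n\le\sqrt{mn}$, there is $C_2$ such that $\log(M(n+D))\le C_2\sqrt{mn}$. If $\log T\ge C_2m$, then
$$n:=\Big\lfloor\frac{(\log T)^2}{C_2^2\,m}\Big\rfloor\ge m$$
is admissible and gives $\Gamma_m^{\rm s}(T,p)\ge c(\log T)/m$. Together with (2), this proves the assertion in all cases. □

Propositions 3 and 4 combine to the following result.

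**Theorem 2** *Let $p\in(1/2,1)$. There are constants $c,C>0$, depending only on $p$, such that the worst-case loss over Gaussian processes and closed convex sets symmetric about a point $(x^\circ,\mu)$ satisfies, for all $m,T\ge1$,*
$$c\Big(1+\frac{\log T}m\Big)\le\Gamma_m^{\rm s}(T,p)\le C\Big(1+\frac{\log T}m\Big).$$

At any fixed degree, the general and the symmetric losses are far apart. Nevertheless, Theorems 1 and 2 show that they become bounded at the same order of the degree.

**Corollary 2** *Fix $p\in(1/2,1)$ and let $m=m(T)\ge1$. Each of $\Gamma_m(T,p)$ and $\Gamma_m^{\rm s}(T,p)$ stays bounded as $T\to\infty$ if and only if $\liminf_{T\to\infty}m(T)/\log T>0$.*
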